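# Fixed Points of Asymptotically Nonexpansive Mappings without Uniform Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Goebel–Karlovitz lemma for asymptotically nonexpansive self-mappings of weakly compact convex sets. It yields a fixed point whenever the set has the Banach–Saks property and the space has an equivalent uniformly Kadec–Klee norm. It also yields fixed points in nearly uniformly smooth spaces and in spaces with a 1-unconditional basis. Normal structure does not suffice: we renorm $L^1$ so that every nonempty weakly compact convex set has the fixed point property for nonexpansive mappings, while one such set fails it for asymptotically nonexpansive mappings.

## 1. Introduction

Throughout, $E$ is a real Banach space, $C\subset E$ is nonempty, and $F(T)$ is the fixed point set of a mapping $T:C\to C$. The mapping is asymptotically nonexpansive if, for some nonnegative sequence $\mu_n\to0$,

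$$\|T^nx-T^ny\|\le(1+\mu_n)\|x-y\|,\quad \forall x,y\in C,\ n\ge1. \tag{1.1}$$

The basic existence theorem is due to Goebel and Kirk [1].

**Theorem GK.** *If $E$ is uniformly convex and $C$ is bounded, closed and convex, then $F(T)\ne\emptyset$ for every asymptotically nonexpansive $T:C\to C$.*

Qin, Wang and Cho [2] take this theorem as their starting point. They replace the norm by the Lyapunov functional $\phi$, assume that fixed points exist, and use the Kadec–Klee property to prove strong convergence of a hybrid projection algorithm. For the $\phi$-analogue of (1.1), existence needs no uniform convexity (Remark 2.1). We ask how much geometry is needed for (1.1) itself.

For nonexpansive self-mappings of weakly compact convex sets, much is known. Fixed points exist under normal structure [3], in $c_0$ [4], in spaces with a 1-unconditional basis [5], in nearly uniformly smooth spaces [6], and under a more general condition of Domínguez Benavides [7]. The last four results rest on the lemma of Goebel [8] and Karlovitz [9] about approximate fixed point sequences. Alspach [10] found a counterexample in $L^1$. A recent preprint [11] establishes existence in every reflexive space.

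For asymptotically nonexpansive mappings, even the existence of approximate fixed points is problematic; see [12]. Fixed points are known to exist under near uniform convexity [13], uniform normal structure [14], and the uniform Opial condition [15]. These are conditions on the given norm. Wiśnicki [16] showed that the super fixed point property passes from nonexpansive to asymptotically nonexpansive mappings. With [11], this settles superreflexive spaces. It has long been asked whether normal structure suffices, and whether the fixed point property itself passes from one class to the other; see [13, 14, 16].

We prove a Goebel–Karlovitz lemma in which orbits replace approximate fixed points (Theorem 3.1). For an asymptotically nonexpansive self-mapping of a weakly compact convex set $C$, we obtain the following.

* A fixed point exists if $C$ is a Banach–Saks set and $E$ has an *equivalent* uniformly Kadec–Klee norm (Theorem 3.2). This covers every renorming of $(\sum\ell_\infty^n)_{\ell_2}$ and of the Hardy space $H^1$.
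* A fixed point exists if $E$ has a 1-unconditional basis or satisfies the condition of [7]. This includes $c_0$ and nearly uniformly smooth spaces (Theorem 3.4).
* A fixed point need not exist under normal structure, however fast the positive numbers $\mu_n$ decrease (Theorem 3.5).

The last result answers both questions negatively for weakly compact convex sets. Its space is not reflexive, and the case of a general reflexive space is not settled here.

The minimal sets below refine those of Xu [13]. The use of normalized differences to exploit an equivalent convex norm goes back to Maurey's work on isometries and on subspaces of $L^1$; compare [4]. We do not use [11] and have not compared its proof with ours. No novelty is claimed for nonexpansive mappings or for superreflexive spaces.

## 2. Preliminaries

We use the following terminology.

(1) $T$ is *asymptotically nonexpansive in the intermediate sense* [17] if it is continuous and

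$$\varepsilon_n:=\sup_{x,y\in C}\big(\|T^nx-T^ny\|-\|x-y\|\big)\longrightarrow0. \tag{2.1}$$

On a bounded set, every asymptotically nonexpansive mapping has this property.

(2) A norm $|\cdot|$ is *uniformly Kadec–Klee* [18] if, for each $\varepsilon>0$, there is $\delta>0$ such that $|v_j|\le1$, $v_j\rightharpoonup v$ and $|v_j-v|\ge\varepsilon$ imply $|v|\le1-\delta$.

(3) $C$ is a *Banach–Saks set* if every sequence in $C$ has a subsequence whose Cesàro means converge in norm.

(4) A space has *normal structure* if every bounded convex set of positive diameter contains a point whose greatest distance to the set is smaller than that diameter.

(5) Put $\Delta(x,y)=2|x|^2+2|y|^2-|x+y|^2$. The norm is *locally uniformly convex* if $\Delta(x_j,x)\to0$ implies $x_j\to x$. It is *uniformly convex in every direction* if $\Delta(x_j,y_j)\to0$ implies $x_j-y_j\to0$ for bounded sequences whose differences lie in a fixed one-dimensional subspace.

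(6) Following [7], let $R(a,E)$ be the supremum of $\liminf_j\|x+v_j\|$ over all $\|x\|\le a$ and all weakly null sequences $(v_j)$ in the unit ball with $\limsup_i\limsup_j\|v_i-v_j\|\le1$. We have $R(1,E)<2$ for $c_0$ and for nearly uniformly smooth spaces [6].

*Remark 2.1.* Let $E$ be smooth and strictly convex, with duality mapping $J$, and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Suppose that $C$ is weakly compact and convex, and that $\phi(T^nx,T^ny)\le(1+\mu_n)\phi(x,y)$ on $C$, as in [2]. The usual invariant mean argument gives a fixed point.

Indeed, let $b$ be the weak mean of an orbit $(T^kx)$ under a Banach limit $L$. Then $L_k\phi(T^kx,y)=c+\phi(b,y)$ for a constant $c\ge0$. Hence $\phi(b,T^nb)\le c\mu_n\to0$, and also $\phi(Tb,T^nb)\to0$. Their sum is at least $\|b\|^2+\|Tb\|^2-\frac12\|b+Tb\|^2$, so strict convexity gives $Tb=b$.

A separable weakly compact set is weakly metrizable. Thus the weak limit of a sequence in such a set along a free ultrafilter $\mathcal U$ is the limit of a subsequence. The indices can be taken in a prescribed member of $\mathcal U$, and so that finitely many given bounded real sequences also converge to their $\mathcal U$-limits. We use this without further comment.

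Three lemmas will be needed.

**Lemma 2.2.** *Let $|\cdot|$ be uniformly Kadec–Klee and let $a,B>0$. There is $\delta>0$ such that $u_j\rightharpoonup u$, $|u_j|\le B$, $|u_j-u|\ge a$ and $|u_j|\to c$ imply $c\ge|u|+\delta$.*

*Proof.* Since $|u|\le c$, we have $c\ge a/2$. Apply definition (2), with $\varepsilon=a/(2B)$, to a tail of $u_j/|u_j|$. It gives $|u|\le(1-\delta_0)c$, where $\delta_0$ depends only on $\varepsilon$. Take $\delta=a\delta_0/2$. □

**Lemma 2.3.** *Let $(x_t)$ lie in a separable weakly compact Banach–Saks set, let $x$ be its weak limit along a free ultrafilter $\mathcal U$, and let $\beta>0$. For some $Q\ge2$,*

$$\lim_{t_1\to\mathcal U}\cdots\lim_{t_Q\to\mathcal U}\Big\|\frac1Q\sum_{i=1}^Qx_{t_i}-x\Big\|<\beta. \tag{2.2}$$

*Consequently, the norm in (2.2) can be made smaller than $\beta$ by choosing $t_1,\dots,t_Q$ successively, each in a prescribed member of $\mathcal U$ that may depend on the earlier choices.*

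*Proof.* For a list $\sigma$ of at most $Q$ integers, let $h_Q(\sigma)$ be obtained from the norm in (2.2) by fixing the first variables equal to $\sigma$ and taking the remaining limits. Suppose that $h_Q(\emptyset)\ge\beta$ for all $Q\ge2$.

Choose $s_1<s_2<\cdots$ so that $x_{s_j}\rightharpoonup x$ and

$$|h_Q(\sigma,s_j)-h_Q(\sigma)|<\beta/(2Q)$$

whenever $2\le Q\le j$ and $\sigma$ is a sublist of $(s_1,\dots,s_{j-1})$ of length less than $Q$. Each choice involves finitely many members of $\mathcal U$. The mean of any $Q$ terms $x_{s_j}$ with distinct $j\ge Q$ is then at distance at least $\beta/2$ from $x$.

Some subsequence of $(x_{s_j})$ has Cesàro means $c_n\to x$. The mean of its terms numbered $Q+1,\dots,2Q$ is $2c_{2Q}-c_Q\to x$, a contradiction. For the last assertion, keep $h_Q(t_1,\dots,t_i)<\beta$ at each choice. □

The free ultrafilters on $\mathbb N$ form a compact space. It carries the continuous shift defined by $\lim_{t\to p+1}a_t=\lim_{t\to p}a_{t+1}$. Fix a minimal nonempty closed shift-invariant subset $Z$.

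**Lemma 2.4.** *The shift maps $Z$ onto $Z$. For each nonempty open $U\subset Z$, there is $q$ such that every $p\in Z$ satisfies $p+i\in U$ for some $0\le i<q$. There is an invariant Radon probability measure $m$ on $Z$ that is positive on nonempty open sets.*

*Proof.* The image of $Z$ is closed and invariant, so it equals $Z$. The points whose forward orbits avoid $U$ form a proper closed invariant set, which must be empty. Compactness gives $q$. An invariant measure exists by the Krylov–Bogolyubov theorem, and it satisfies $m(U)\ge1/q$. □

## 3. Main Results

**Theorem 3.1.** *Let $C$ be separable, weakly compact and convex. Let $T:C\to C$ be asymptotically nonexpansive in the intermediate sense, with $F(T)=\emptyset$. There exist $r>0$, a free ultrafilter $\mathcal U$, a nonincreasing sequence $\eta_n\to0$, and nonempty closed convex sets $K_\theta\subset C$ for $\theta\ge0$, increasing with $\theta$ and satisfying $K_0=\bigcap_{\theta>0}K_\theta$, with the following properties.*

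(a) *$\|T^nx-T^ny\|\le\|x-y\|+\eta_n$ on $C$, and $T^nK_\theta\subset K_{\theta+\eta_n}$.*

(b) *For $z\in K_0$ and $\gamma>0$, there is $\theta>0$ such that, for all $y\in K_\theta$ and $N\ge0$,*

$$r-\gamma\le\lim_{t\to\mathcal U}\|T^{t+N}z-y\|\le\limsup_{t\to\infty}\|T^tz-y\|\le r+\gamma. \tag{3.1}$$

(c) *For $z\in K_0$, put $z_n=w\text{-}\lim_{t\to\mathcal U}T^{t+n}z$. For $\gamma>0$ and $l\ge1$, there are $\theta>0$ and a finite set $I$ of integers not smaller than $l$ such that*

$$\max_{n\in I}\|T^nw-z_n\|\ge r-\gamma,\quad\forall w\in K_\theta. \tag{3.2}$$

*Proof.* We proceed in four steps.

*Step 1. A minimal set.*

Let $\Psi$ consist of the bounded continuous convex functions $\psi$ on $C$ such that

$$\limsup_{n\to\infty}\ \sup_{y\in C}\big(\psi(T^ny)-\psi(y)\big)\le0.$$

These functions are weakly lower semicontinuous. The class contains the constants and is closed under positive parts, nonnegative linear combinations and uniform limits.

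By weak compactness and Zorn's lemma, there is a minimal set $K$ among the nonempty intersections of sets $\{\psi\le0\}$ with $\psi\in\Psi$. Every $\psi\in\Psi$ is constant on $K$, since otherwise a sublevel set would make $K$ smaller.

For $p\in Z$, define

$$d_p(x,y)=\lim_{t\to p}\|T^tx-y\|,\qquad \rho_x(y)=\int_Zd_p(x,y)\,dm(p),\qquad s_x(y)=\limsup_{t\to\infty}\|T^tx-y\|.$$

The function $d_p(x,y)$ is continuous in $p$, and (2.1) gives

$$d_{p+n}(x,T^ny)\le d_p(x,y)+\varepsilon_n. \tag{3.3}$$

Thus $\rho_x\in\Psi$. Similarly $s_x\in\Psi$, and $\rho_x\le s_x$.

Let $x\in K$. The points $R_px=w\text{-}\lim_{t\to p}T^tx$ belong to $K$ and depend weakly continuously on $p$. Their barycenter $b$ under $m$ lies in $K$ and satisfies $\|b-y\|\le\rho_x(y)$ for all $y\in C$. For $x'\in K$, therefore,

$$s_{x'}(b)\le\limsup_k\rho_x(T^kx')\le\rho_x(x').$$

All the functions $s_x,\rho_x$ are constant on $K$. Interchanging $x$ and $x'$ shows that, for $x\in K$, they have one common value $r$ there.

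If $r=0$, then $T^nx\to x$ on $K$, and continuity gives $Tx=x$. Hence $r>0$. For $x,y\in K$, the continuous function $p\mapsto d_p(x,y)$ is at most $r$ and has integral $r$. By Lemma 2.4,

$$d_p(x,y)=r,\quad\forall x,y\in K,\ p\in Z. \tag{3.4}$$

*Step 2. Property (a) and the upper bound in (b).*

By separability, $K=\bigcap_i\{\psi_i\le0\}$ for a countable family in $\Psi$. Include in this family the functions $s_z-r$, for $z$ in a countable dense subset of $K$. Choose $c_i>0$ so that $\psi=\sum_ic_i\psi_i^+$ converges uniformly, and put $K_\theta=\{\psi\le\theta\}$.

Then $K_0=K$. Since $\psi\in\Psi$, property (a) holds for a suitable sequence $\eta_n$. The upper bound in (3.1) holds for $z$ in the dense subset. It extends to all $z\in K$ because $|s_z(y)-s_{z'}(y)|\le\|z-z'\|$.

*Step 3. The lower bound in (b).*

Fix any $\mathcal U\in Z$. Suppose that the bound fails for some $z$ and $\gamma$. There are then $y_j\in K_{1/j}$ for which the open sets

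$$U_j=\{p\in Z:d_p(z,y_j)<r-\gamma\}$$

are nonempty. Take $q_j$ for $U_j$ from Lemma 2.4, and write $\mathcal U=p'+(j+q_j)$ with $p'\in Z$. Some $p'+i$ with $i<q_j$ belongs to $U_j$. Hence $\mathcal U=p_j+n_j$ with $p_j\in U_j$ and $n_j\ge j$. By (3.3),

$$d_{\mathcal U}(z,T^{n_j}y_j)\le r-\gamma+\varepsilon_{n_j}.$$

By (a), a weak cluster point $y$ of $(T^{n_j}y_j)$ lies in $K$. Weak lower semicontinuity gives $d_{\mathcal U}(z,y)\le r-\gamma$, contrary to (3.4).

*Step 4. Property (c).*

Cover $K$ by countably many closed balls of radius $\gamma/4$. Their inverse images under $p\mapsto R_pz$ are closed. Baire's theorem gives a nonempty open $U\subset Z$ whose image has diameter at most $\gamma/2$. Fix $z^*$ in that image, and take $q$ for $U$ from Lemma 2.4. Observe that $z_n=R_{\mathcal U+n}z$ and that $\|y-z^*\|\le s_z(y)$ on $C$.

Suppose that (c) fails. For each $j\ge l$, there is $w_j\in K_{1/j}$ with

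$$\|T^nw_j-z_n\|<r-\gamma,\quad\forall n\in I_j:=\{j,\dots,j+qj-1\}.$$

At least $j$ of these indices satisfy $\mathcal U+n\in U$, and for them $\|T^nw_j-z^*\|\le r-\gamma/2$. For all $n\in I_j$, we have $T^nw_j\in K_{1/j+\eta_j}$. Thus (b) gives $\|T^nw_j-z^*\|\le r+o(1)$, uniformly in $n\in I_j$.

Let $b_j$ be the mean of $T^nw_j$ over $I_j$. For fixed $k$, shifting this mean by $k$ changes it by $o(1)$. Hence

$$\|b_j-T^kz^*\|\le\frac1{qj}\sum_{n\in I_j}\|T^nw_j-z^*\|+\eta_k+o(1)\le r-\frac{\gamma}{2q}+\eta_k+o(1).$$

A weak cluster point $b$ of $(b_j)$ belongs to $K$ and satisfies $s_{z^*}(b)<r$. This contradicts Step 1. □

In the next theorem, $T$ need not satisfy (2.1) in the uniformly Kadec–Klee norm.

**Theorem 3.2.** *Suppose that $E$ has an equivalent uniformly Kadec–Klee norm. Let $C\subset E$ be a nonempty weakly compact convex Banach–Saks set. Then every $T:C\to C$ that is asymptotically nonexpansive in the intermediate sense has a fixed point.*

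*Proof.* Assume that $F(T)=\emptyset$. The smallest closed convex invariant set containing a given point is separable, because $T$ is continuous. We may therefore assume that $C$ is separable and, after rescaling, that $\operatorname{diam}C\le1$. Apply Theorem 3.1.

Let $|\cdot|$ be uniformly Kadec–Klee, with $\|\cdot\|\le|\cdot|\le D\|\cdot\|$. We construct bounded difference quotients whose norms increase by a fixed amount at each subdivision.

*Step 1. The constants.*

Take $\delta$ from Lemma 2.2 with $a=r/4$ and $B=2D$. Put $\beta=\delta/(12D)$, and fix an integer $k_*$ with $k_*\delta/4>2D$.

By (a), the mapping $Rx=w\text{-}\lim_{t\to\mathcal U}T^tx$ is a nonexpansive self-mapping of $K_0$. The contraction principle gives $z\in K_0$ with $\|Rz-z\|<\beta$. Write $x_t=T^tz$, take $Q$ from Lemma 2.3, and put

$$\lambda=1/Q,\qquad\gamma=\lambda^{k_*}\min\{r/8,\ \beta/3,\ 1/2\}.$$

Take $\theta$ from (b). Finally choose $n_*$ so that $\eta_{n_*}\le\min\{\gamma,\theta/(k_*+1)\}$.

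*Step 2. The difference quotients.*

A *chain* $\Gamma$ of length $k$, where $0\le k\le k_*$, is a list of pairs $(n_j,\sigma_j)$, $1\le j\le k$. Here $n_j\ge n_*$, and $\sigma_j$ is a possibly empty list of fewer than $Q$ integers, each at least $n_*$. Put $N_j=n_1+\dots+n_j$ and $N_0=0$.

For $s\ge N_k+n_*$ and $y\in C$, set $y_k=y$ and

$$y_{j-1}=T^{n_j}\Big(\lambda y_j+\lambda\sum_{\tau\in\sigma_j}x_\tau+(1-\lambda-\lambda\#\sigma_j)\,x_{s-N_j}\Big),\quad j=k,\dots,1. \tag{3.5}$$

Write $G_s(y)=y_0$. By (a) and $\lambda\le1/2$,

$$\|G_s(y)-G_s(y')\|\le\lambda^k\|y-y'\|+2\gamma. \tag{3.6}$$

For $t\ge n_*$, define

$$Y_\Gamma(t)=w\text{-}\lim_{s\to\mathcal U}G_s(x_t),\qquad Y_\Gamma^0=w\text{-}\lim_{s\to\mathcal U}G_s(x_{s-N_k}),\qquad u_\Gamma(t)=\frac{Y_\Gamma(t)-Y_\Gamma^0}{\lambda^k}.$$

Property (a) and the choice of $n_*$ give $Y_\Gamma(t)\in K_\theta$. By (3.6),

$$|u_\Gamma(t)|\le2D. \tag{3.7}$$

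*Step 3. For every chain $\Gamma$ and every functional $g$ with $g\le|\cdot|$,*

$$A(\Gamma,g):=\{t\ge n_*:|u_\Gamma(t)|\ge g(u_\Gamma(t))+\delta/2\}\in\mathcal U. \tag{3.8}$$

Run (3.5) with $y=x_t$, and put $e_j=x_{t+N_k-N_j}$. Then $e_k=y_k$ and $e_{j-1}=T^{n_j}e_j$. The upper bound in (3.1) gives

$$\limsup_{t\to\infty}\|e_j-x_\tau\|\le r+\gamma\quad(\tau\in\sigma_j),\qquad \limsup_{s\to\infty}\|x_{s-N_j}-e_j\|\le r+\gamma\quad(t\ge n_*).$$

Consequently, the numbers $a_j=\limsup_t\limsup_s\|y_j-e_j\|$ satisfy

$$a_k=0,\qquad a_{j-1}\le\lambda a_j+(1-\lambda)(r+\gamma)+\gamma.$$

Solving this recursion and using weak lower semicontinuity, we find

$$\limsup_{t\to\infty}\|Y_\Gamma(t)-x_{t+N_k}\|\le r-\lambda^kr+3\gamma. \tag{3.9}$$

Let $\bar Y$ and $\bar u$ be the weak $\mathcal U$-limits of $Y_\Gamma(t)$ and $u_\Gamma(t)$. Since $\bar Y\in K_\theta$, the lower bound in (3.1) gives $\lim_{t\to\mathcal U}\|x_{t+N_k}-\bar Y\|\ge r-\gamma$. Together with (3.9), this yields

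$$\lim_{t\to\mathcal U}\|u_\Gamma(t)-\bar u\|\ge r-4\gamma\lambda^{-k}\ge r/2.$$

By Lemma 2.2, $\lim_{t\to\mathcal U}|u_\Gamma(t)|\ge|\bar u|+\delta\ge g(\bar u)+\delta$. This proves (3.8).

*Step 4. Subdivision.*

Let $\Gamma$ have length $k<k_*$, let $n\ge n_*$, and put $u=u_\Gamma(n)$. Choose a functional $g\le|\cdot|$ with $g(u)=|u|$.

Once $t_1,\dots,t_{i-1}$ have been chosen, let $\Gamma_i$ be $\Gamma$ followed by the pair $(n,(t_1,\dots,t_{i-1}))$. By Step 3 and Lemma 2.3, we can choose $t_i\in A(\Gamma_i,g)$, for $1\le i\le Q$, so that

$$v=\lambda\sum_{i=1}^Qx_{t_i}\quad\text{satisfies}\quad\|v-z\|\le2\beta.$$

Let $G_s$ still denote the mappings associated with $\Gamma$. From (3.5) and $T^nx_{s-N_k-n}=x_{s-N_k}$, we read off

$$Y^0_{\Gamma_1}=Y^0_\Gamma,\qquad Y^0_{\Gamma_{i+1}}=Y_{\Gamma_i}(t_i)\ \ (i<Q),\qquad Y_{\Gamma_Q}(t_Q)=w\text{-}\lim_{s\to\mathcal U}G_s(T^nv).$$

The sum of the new quotients therefore telescopes:

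$$\lambda\sum_{i=1}^Qu_{\Gamma_i}(t_i)-u=\lambda^{-k}\,w\text{-}\lim_{s\to\mathcal U}\big(G_s(T^nv)-G_s(T^nz)\big).$$

By (a) and (3.6), the right side has $\|\cdot\|$-norm at most $2\beta+3\gamma\lambda^{-k}\le3\beta$. Its $|\cdot|$-norm is thus at most $\delta/4$. Using (3.8), we obtain

$$\max_i|u_{\Gamma_i}(t_i)|\ge\lambda\sum_{i=1}^Qg(u_{\Gamma_i}(t_i))+\frac\delta2\ge|u|+\frac\delta4.$$

Start with the empty chain and repeat this step $k_*$ times. The resulting quotient has norm at least $k_*\delta/4>2D$, contrary to (3.7). □

**Corollary 3.3.** *Suppose that $E$ is isomorphic to a subspace of the Hardy space $H^1$ of the disc, or of an $\ell_p$-sum of finite-dimensional spaces with $1<p<\infty$. Then every asymptotically nonexpansive self-mapping of a nonempty weakly compact convex subset of $E$ has a fixed point.*

*Proof.* The norm of $H^1$ is uniformly Kadec–Klee [19], and weakly compact subsets of $L^1$ are Banach–Saks sets [20]. In the $\ell_p$-sum, $\|x+v_j\|^p-\|v_j\|^p\to\|x\|^p$ whenever $v_j\rightharpoonup0$. This gives both hypotheses of Theorem 3.2. □

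The next result does not require the Banach–Saks property. Its two geometric estimates are those of Domínguez Benavides [7] and Lin [5]. Property (c) makes them applicable without approximate fixed points.

**Theorem 3.4.** *Suppose that* (i) *$R(a,E)<1+a$ for some $a>0$, or* (ii) *$E$ has a 1-unconditional basis. Let $C\subset E$ be nonempty, weakly compact and convex. Then every $T:C\to C$ that is asymptotically nonexpansive in the intermediate sense has a fixed point.*

*Proof.* Assume that $F(T)=\emptyset$, reduce to separable $C$, and apply Theorem 3.1. Fix $z\in K_0$ and put $x_t=T^tz$. By (a) and (b),

$$\limsup_t\|x_t-z\|\le r,\qquad\limsup_t\limsup_{t'}\|x_t-x_{t'}\|\le r. \tag{3.10}$$

(i) Put $\lambda=1/(1+a)$. Given $\gamma>0$, choose $l$ with $\eta_l<\gamma\min\{1,a\}$. Apply (c) to $w_t=(1-\lambda)z+\lambda x_t$, which lies in $K_\theta$ for large $t$. Since $I$ is finite, there is $n\ge l$ such that $y_t=T^nw_t$ satisfies

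$$\lim_{t\to\mathcal U}\|y_t-z_n\|\ge r-\gamma.$$

Let $\bar y$ be the weak $\mathcal U$-limit of $y_t$, and put $c=\lambda r+\gamma$. Comparing $y_t$ with $y_{t'}$ and with $x_{t+n}$, we obtain from (3.10)

$$\limsup_t\limsup_{t'}\|y_t-y_{t'}\|<c,\qquad\|\bar y-z_n\|\le(1-\lambda)r+\eta_n\le ac.$$

The first inequality also gives $\limsup_t\|y_t-\bar y\|<c$. Apply definition (6) to $(\bar y-z_n)/c$ and a suitable subsequence of $(y_t-\bar y)/c$. It gives $r-\gamma\le cR(a,E)$. Letting $\gamma\to0$ yields $R(a,E)\ge1+a$, a contradiction.

(ii) Take $\gamma=r/12$ and $l$ with $\eta_l\le r/12$. Below, $o(1)$ refers to the iterated limit $\lim_{t\to\mathcal U}\lim_{t'\to\mathcal U}$. Put $w=(x_t+x_{t'})/2$. By (c), there is a fixed $n\ge l$ such that $h=T^nw-z_n$ satisfies $\|h\|\ge r-\gamma-o(1)$.

The sequences $x_t-z_0$ and $x_{t+n}-z_n$ are weakly null along $\mathcal U$. Choose coordinate projections $P_t$ onto finite intervals, whose left endpoints tend to infinity along $\mathcal U$, so that

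$$\lim_{t\to\mathcal U}\big(\|(I-P_t)(x_t-z_0)\|+\|(I-P_t)(x_{t+n}-z_n)\|\big)=0.$$

In the iterated limit, the intervals of $P_t$ and $P_{t'}$ are disjoint. Unconditionality gives $\|w-z_0\|=\frac12\|x_t-x_{t'}\|+o(1)$. Hence $T^nw$ lies within $r/2+\eta_n+o(1)$ of each of $x_{t+n}$, $x_{t'+n}$ and $T^nz_0$. Now

$$2h=(I-P_t)h+(I-P_{t'})h+(P_t+P_{t'})h.$$

Up to $o(1)$, we may replace $h$ in the three terms by $T^nw-x_{t+n}$, $T^nw-x_{t'+n}$ and $T^nw-T^nz_0$, respectively. All three projections have norm at most one. Thus $2(r-\gamma)\le3(r/2+\eta_n)$, which gives $11r/6\le7r/4$. This is false. □

Finally, we show that the theorem of Kirk [3] has no such extension. The mapping is a variant of Alspach's isometry [10], and the norm uses standard renorming devices; see [21].

**Theorem 3.5.** *Let $\mu_n>0$ and $\mu_n\to0$. There is an equivalent norm on $L^1[0,1]$ with the following properties.*

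(i) *It is locally uniformly convex, is uniformly convex in every direction, and has normal structure. In particular, every nonexpansive self-mapping of a nonempty weakly compact convex set has a fixed point.*

(ii) *Some self-mapping of a nonempty weakly compact convex set satisfies (1.1) in this norm and has no fixed point.*

*Proof.* Identify $L^1[0,1]$ isometrically with $L^1([0,1]^{\mathbb N})$. Let $P_k$ be the conditional expectation with respect to the first $k$ binary digits of the first $k$ coordinates. It has rank $2^{k^2}$, and $P_kh\to h$ in $L^1$. Put

$$N_k(h)=\|h-P_kh\|_1+\|P_kh\|_1,\qquad H_k(h)=2^{-k^2/2}\|P_kh\|_2.$$

Then $\|h\|_1\le N_k(h)\le3\|h\|_1$ and $H_k(h)\le\|h\|_1$. With $c_k=2^{-k}\min\{1,\mu_1,\dots,\mu_k\}/9$, define

$$|h|^2=\Big(1-\sum_kc_k\Big)\|h\|_1^2+\sum_kc_k\big(N_k(h)^2+H_k(h)^2\big).$$

This is an equivalent norm, and $|h|\ge\|h\|_1$. If $P_kh=0$ for every $k<n$, then

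$$|h|^2\le\Big(1+9\sum_{k\ge n}c_k\Big)\|h\|_1^2\le(1+\mu_n)\|h\|_1^2. \tag{3.11}$$

(i) The triangle inequality and the parallelogram law give

$$\Delta(x,y)\ge\sum_kc_k\big((N_k(x)-N_k(y))^2+H_k(x-y)^2\big). \tag{3.12}$$

The quadratic form $q=\sum_kc_kH_k^2$ is positive definite, so the norm is uniformly convex in every direction. If $x\ne y$ belong to a convex set of diameter $d$, then every point $v$ of that set satisfies

$$|v-(x+y)/2|^2\le d^2-q(x-y)/4.$$

This is normal structure, and [3] gives the fixed point assertion.

If $\Delta(x_j,x)\to0$, then (3.12) gives $P_kx_j\to P_kx$ and $N_k(x_j)\to N_k(x)$ for each $k$. Thus $\|x_j-P_kx_j\|_1\to\|x-P_kx\|_1$, and

$$\limsup_j\|x_j-x\|_1\le2\|x-P_kx\|_1.$$

Letting $k\to\infty$ proves local uniform convexity.

(ii) The set $C=\{f:0\le f\le1,\ \int f=1/2\}$ is weakly compact and convex. Define

$$(Tf)(\omega)=\mathbf 1\{\omega_1<f(\omega_2,\omega_3,\dots)\}.$$

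Integration in $\omega_1$ shows that $TC\subset C$ and $\|Tf-Tg\|_1=\|f-g\|_1$. On indicator functions, $T$ only shifts the coordinates. Therefore

$$(T^nf)(\omega)=\mathbf 1\{\omega_n<f(\omega_{n+1},\omega_{n+2},\dots)\},$$

and $P_kT^nf=1/2$ for $k<n$. By (3.11),

$$|T^nf-T^ng|\le\sqrt{1+\mu_n}\,\|f-g\|_1\le(1+\mu_n)|f-g|.$$

A fixed point $f$ would satisfy $P_kf=1/2$ for every $k$, and hence $f=1/2$. But $Tf$ is an indicator function. Thus $F(T)=\emptyset$. □

*Remark 3.6.* The set just constructed is a Banach–Saks set [20], and a locally uniformly convex norm has the Kadec–Klee property. Hence "uniformly Kadec–Klee" cannot be replaced by "Kadec–Klee" in Theorem 3.2. We do not know whether the Banach–Saks hypothesis can be removed. It is what allows the weight $\lambda$ to be fixed before $n_*$, so that the errors $\eta_n$ are small compared with $\lambda^{k_*}$.
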